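# Beyond Cumulative Matroids: Dichotomy Theorems for Cumulative Optimization and the Delivery Man Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *cumulative problem* asks for a feasible set of $n$ items of minimum weighted cost, where the $k$-th cheapest item receives a multiplier $a_k$ and $a_1\ge\dots\ge a_n>0$. Fischetti, Laporte and Martello showed that the greedy algorithm solves this problem on matroids, and used this fact to bound the *Delivery Man Problem* (DMP). We prove a computational converse. On direct sums of copies of any fixed subset system that is not a matroid, the problem is strongly NP-hard for the delivery multipliers $n,n-1,\dots,1$. When the multipliers are part of the input, it is NP-hard to approximate even within an exponential factor. We then determine the complexity of the DMP on every class of undirected graphs closed under topological minors, and hence on every minor-closed class, with arbitrary edge lengths and a customer at each vertex. The DMP is polynomially solvable if the class omits some comb, some spider with legs of two edges, and some $K_{2,q}$. It is strongly NP-hard on every other such class.

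**Keywords:** Delivery Man Problem, Cumulative Matroids, Complexity Dichotomy, Graph Minors.

---

This paper studies the ***Delivery Man Problem*** (DMP) on networks, together with the cumulative problems that serve as its relaxations. A *network* is a connected undirected graph $G$ on vertices $v_1,\dots,v_n$, with positive edge lengths and a depot $v_1$. Let $c_{ij}$ be the shortest-path distance from $v_i$ to $v_j$. A *tour* is an ordering $(v_{i_1}=v_1,v_{i_2},\dots,v_{i_n})$ of the vertices, and its cost is the sum of the arrival times,

$$z=\sum_{k=1}^{n}(n-k+\theta)\,c_{i_ki_{k+1}},\qquad i_{n+1}=1. \tag{1}$$

Here $\theta=1$ if the return to the depot is counted, and $\theta=0$ if it is not. The second version is also called the minimum latency problem. All our results hold for both.

Fischetti, Laporte and Martello (1993) obtained lower bounds on (1) by replacing the tour with an independent set of a matroid, while keeping the decreasing multipliers. They proved that the greedy algorithm solves every instance of the resulting *cumulative problem* if and only if the underlying subset system is a matroid. This leaves open whether some other algorithm could handle richer systems. Hardness is known for particular systems, such as assignments (see Dell'Amico, Lodi and Maffioli, 1999) and, in maximization form, matchings (Hassin and Rubinstein, 2002). We know of no published result covering all non-matroids.

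A similar question arises for the DMP itself, which Fischetti, Laporte and Martello found much harder to solve than the Traveling Salesman Problem (TSP). Dynamic programming solves it in polynomial time on paths (Afrati et al., 1986), on trees with a bounded number of leaves (Minieka, 1989), and on trees of diameter three (Blum et al., 1994). Sitters (2002) proved that it is NP-hard on general trees, where it has a polynomial-time approximation scheme (Sitters, 2014). Tsitsiklis (1992) examined the related problem on a line with service times. These results do not locate the boundary between easy and hard networks.

Our aim is to answer both questions. We show that, unless P = NP, matroids are the only subset systems whose direct sums have a tractable cumulative problem (Theorem 1). We also classify the DMP on all graph classes closed under topological minors (Theorem 2). There are exactly three minimal hard classes. All three have treewidth at most two, so the TSP is easy on them. In one of them, two vertices meet every edge.

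Section 1 develops a tool for encoding quadratic functions by cumulative costs, and Section 2 applies it to non-matroids. Section 3 gives the algorithm for the easy networks and identifies the three obstructions. Section 4 proves that each obstruction is hard and completes the classification. Section 5 concludes.

## 1. Cumulative Costs and Switches

Let $X$ be a multiset of nonnegative numbers $x_1\le\dots\le x_n$, and let $N_X(t)$ count its members greater than $t$. Its cost under the delivery multipliers is

$$\operatorname{cum}(X)=\sum_{k=1}^n(n-k+1)x_k=\sum_{i\le j}\min(x_i,x_j)=\frac12\int_0^\infty N_X(t)\bigl(N_X(t)+1\bigr)\,dt. \tag{2}$$

Quadratic expressions of this kind are classical in scheduling (Eastman, Even and Isaacs, 1964).

A *switch* $g$ is a choice between two multisets $X_g^0$ and $X_g^1$, each consisting of two positive integers at most $T$. We require that the smallest of the four numbers, called the *key*, occur only once among them. Put $\psi_g=N_{X_g^1}-N_{X_g^0}$. Given $q$ switches and a vector of *states* $\xi\in\{0,1\}^q$, let $Y_\xi$ be the multiset union of the $X_g^{\xi_g}$.

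Let $\Phi$ be concave and increasing on $[0,T]$, and linear between consecutive integers. We say that $\Phi$ *balances* $g$ if it has the same sum over $X_g^0$ as over $X_g^1$. Equivalently, $\int\psi_g\Phi'=0$.

By (2), $\operatorname{cum}(Y_\xi)$ is a quadratic function of $\xi$. If one function balances all the switches, we can prescribe the linear part freely.

**Lemma 1.** Suppose that $\Phi$ balances $q$ switches, and let $h_1,\dots,h_q$ be rational. Let the integer $U$ bound $q$, $T$, all $|h_g|$, and all slopes of $\Phi$ and their inverses. In time polynomial in $U$ and the input size, one can compute

- a multiset $Z$ of integers in $[1,T]$,
- shifts $\varepsilon_g$ of the keys, with $\sum_g|\varepsilon_g|\le1/8$ and a common denominator polynomial in $U$, and
- a constant $z_0$,

with the following property. If $\tilde Y_\xi$ denotes $Y_\xi$ with the keys shifted, then for every $\xi$,

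$$\Bigl|\operatorname{cum}(Z\cup\tilde Y_\xi)-z_0-\tfrac12\int\Bigl(\sum_g\xi_g\psi_g\Bigr)^2-\sum_gh_g\xi_g\Bigr|\le\frac18. \tag{3}$$

**Proof.** Let $M=300U^5$. Define $Z$ by $N_Z(t)=\lfloor M\Phi'(t)\rfloor$ for $0\le t<T$, and $N_Z(t)=0$ for $t\ge T$. This is possible because $\Phi$ is concave. Substituting $N_{Y_\xi}=N_{Y_0}+\sum\xi_g\psi_g$ in (2) gives

$$\operatorname{cum}(Z\cup Y_\xi)=\text{constant}+\tfrac12\int\Bigl(\sum\xi_g\psi_g\Bigr)^2+\sum e_g\xi_g,\qquad e_g=\int\psi_g\bigl(N_Z+N_{Y_0}+\tfrac12\bigr).$$

By balance, $N_Z$ may be replaced with $N_Z-M\Phi'$ in $e_g$. Hence $|e_g|\le2T(2q+\frac12)\le6U^2$.

Put $\Phi_Z(y)=\int_0^yN_Z$. By (2),

$$\operatorname{cum}(Z\cup Y)=\operatorname{cum}(Z)+\operatorname{cum}(Y)+\sum_{y\in Y}\Phi_Z(y).$$

The key of $g$ lies in $[1,T-1]$ and belongs to exactly one state. Shifting it therefore changes the last sum by an affine function of $\xi_g$. The coefficient of $\xi_g$ is, up to sign, the change in the value of $\Phi_Z$ at the key.

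The slopes of $\Phi_Z$ on $[0,T]$ lie between $M/2U$ and $MU$, and $|h_g-e_g|\le7U^2$. Thus a shift of absolute value at most $14U^3/M$ turns $e_g$ into $h_g$. Rounding this shift towards zero to a multiple of $1/M^2$ leaves an error of at most $U/M$. Finally, the shifts change $\operatorname{cum}(Y_\xi)$ by at most $2q\sum|\varepsilon_g|\le28U^5/M$. The total error is at most $29U^5/M<1/8$. □

## 2. Cumulative Problems on Non-Matroids

A *subset system* $S=(E,\mathcal F)$ has a finite set $E$ of items and a nonempty family $\mathcal F$ of *feasible* sets, closed under taking subsets. It is a *matroid* if, whenever $I,J\in\mathcal F$ and $|I|=|J|+1$, some $e\in I\setminus J$ satisfies $J+e\in\mathcal F$. In a *direct sum* of systems on disjoint item sets, a set is feasible if its part in each summand is feasible.

An instance of the cumulative problem specifies nonnegative item costs, an integer $n$, and multipliers $a_1\ge\dots\ge a_n>0$. A feasible set of $n$ items, with costs $x_1\le\dots\le x_n$, has value $\sum a_kx_k$, and this value is to be minimized. Lowering a cost never increases the value.

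### 2.1 Simulating Switches

The first lemma is the standard local form of the exchange axiom.

**Lemma 2.** If $S$ is not a matroid, there are a set $K$ and three further items $e_0,e_1,e_2$ such that $K+e_0$ and $K+e_1+e_2$ are feasible, while $K+e_0+e_1$ and $K+e_0+e_2$ are not.

**Proof.** Choose a pair $I,J$ violating the axiom with $|J\setminus I|$ minimum. There is some $e_0\in J\setminus I$. Put $K=J-e_0$. By minimality, the axiom holds for $K$ and any $|J|$-subset of $I$ containing $I\cap J$. So $K+e_1$ is feasible for some $e_1\in I\setminus J$. The axiom likewise holds for $K+e_1$ and $I$, which yields $e_2\in I\setminus J$. Neither $J+e_1$ nor $J+e_2$ is feasible. □

Now consider $q$ choices of the form

$$X_g^0=\{\gamma_g,T\},\qquad X_g^1=\{\alpha_g,\beta_g\},\qquad 0\le\gamma_g\le\alpha_g,\beta_g\le T, \tag{4}$$

and a multiset $Z$ of numbers in $[0,T]$. Let $Z_\xi$ consist of $Z$, $Y_\xi$ and $q|K|$ zeros. It has $n=q(|K|+2)+|Z|$ members.

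**Lemma 3.** If $S$ is not a matroid, one can define costs on a direct sum of $2q+|Z|$ copies of $S$ so that, for all multipliers, the optimal value is the least value of a multiset $Z_\xi$.

**Proof.** For each $g$, take a copy in which the items of $K$ cost zero and $e_0,e_1,e_2$ cost $\gamma_g,\alpha_g,\beta_g$. For each member of $Z$, take a copy in which $e_0$ has that cost. Call all these items *special*. Add $q$ more copies, and give every non-special item cost $T$. Each $Z_\xi$ is then the cost multiset of a feasible set.

Conversely, take a feasible set of $n$ items. It contains at most $|K|+2$ special items of each copy $g$, and at most one of each copy made for $Z$. Use its remaining items, all of cost $T$, to pad these groups to exactly those sizes. Each group made for $Z$ can be lowered to its member of $Z$. For a copy $g$, let $J$ be the set of special items selected. There are three cases.

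- If $e_0\notin J$, the group can be lowered to the costs of $K+e_1+e_2$.
- If $e_0\in J$ and $|J|\le|K|+1$, it can be lowered to the costs of $K+e_0$ together with $T$. Indeed, $K+e_0$ consists of the $|K|+1$ cheapest items of the copy.
- If $e_0\in J$ and $|J|=|K|+2$, the one special item omitted lies in $K$, by Lemma 2. Exchanging it for $e_0$ gives $K+e_1+e_2$ at no greater cost.

So the whole set can be lowered to some $Z_\xi$. □

### 2.2 The Dichotomy for Subset Systems

A direct sum of matroids is a matroid, so the greedy algorithm solves its cumulative problem. On direct sums of copies of any fixed system, the case of equal multipliers is also easy: one uses dynamic programming on the number of items selected. Unequal multipliers change this for every non-matroid.

**Theorem 1.** Let $S$ be a fixed subset system that is not a matroid. On direct sums of copies of $S$, the cumulative problem has the following properties.

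(a) It is strongly NP-hard for the multipliers $a_k=n-k+1$.

(b) If the costs and multipliers are given in binary, then for every polynomial $p$ it is NP-hard to approximate within a factor $2^{p(r)}$, where $r$ is the total number of items.

**Proof.** We reduce from *Numerical Matching with Target Sums*, which is strongly NP-complete (Garey and Johnson, 1979, problem SP17). Given positive integers $x_i,y_i,w_i$ $(i=1,\dots,m)$, it asks whether the $x_i$ can be paired with the $y_j$ so that the $m$ sums are the $w_k$. We may assume that $\sum x_i+\sum y_j=\sum w_k$.

Let $\omega$ be the largest input number. Add $\omega$ to each $x_i$, $3\omega$ to each $y_j$, and $4\omega$ to each $w_k$, and put $D=6\omega$. Now every $x_i$ is smaller than every $y_j$. Every $y_j$ is smaller than all sums and all targets, and these are at most $D$.

For each of the $q=m^2$ pairs $g=(i,j)$, let state 1 produce the *scores* $\{x_i,y_j\}$, and let state 0 produce $\{x_i+y_j,0\}$. Let $R_\xi$ be the multiset of all $2q$ scores. Let $R^*$ contain each $x_i$ and each $y_j$ exactly $m-1$ times, each $w_k$ once, and $m$ zeros. Every $R_\xi$ has the same sum as $R^*$.

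A numerical matching gives $R_\xi=R^*$ when its pairs are put in state 0. Conversely, if $R_\xi=R^*$, then exactly $m$ pairs are in state 0. Since the ranges are disjoint, their first entries form the multiset of the $x_i$, their second entries that of the $y_j$, and their sums that of the $w_k$. Hence the instance is solvable if and only if $R_\xi=R^*$ for some $\xi$.

If scores $d$ are converted to costs by a positive decreasing function $t(d)$, the choices take the form (4) with $T=t(0)$.

(a) Take $t(d)=(D+1-d)^2$, and let $\Phi$ interpolate $\Phi(j^2)=j$ linearly. Then $\Phi$ is concave and balances every switch. Let $Y^*=t(R^*)$, and apply Lemma 1 with $h_g=\int\psi_g(N_{Y_0}-N_{Y^*})$. Up to a known constant and an error of $1/8$, we get

$$\operatorname{cum}(Z\cup\tilde Y_\xi)=\tfrac12\int(N_{Y_\xi}-N_{Y^*})^2.$$

The right-hand side is zero if $R_\xi=R^*$, and at least $1/2$ otherwise. The shifted switches still have the form (4), and zeros do not affect (2). So Lemma 3 completes the reduction. After scaling, all costs are polynomially bounded integers.

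(b) Take $Z=\emptyset$ and $t(d)=L^{D-d}$, where $L=4q\,2^{p(r)}$. Let $d_1\ge\dots\ge d_{2q}$ list $R^*$. Use $q|K|$ multipliers equal to $L^{d_1}$, followed by $L^{d_1},\dots,L^{d_{2q}}$. If $d'_1\ge\dots\ge d'_{2q}$ lists $R_\xi$, the value of $Z_\xi$ is $\sum_kL^{D+d_k-d'_k}$. This equals $2qL^D$ if the two lists agree. Otherwise, since their sums agree, $d'_k<d_k$ for some $k$, and the value is at least $L^{D+1}$. The ratio exceeds $2^{p(r)}$, and Lemma 3 applies again. □

For directed graphs, Fischetti, Laporte and Martello use the partition matroid that allows one arc to enter each vertex. One might strengthen it by also constraining the arcs that leave each vertex, or by requiring connectivity. Both steps lead to hard problems.

**Corollary 1.** Statements (a) and (b) also hold for the cumulative problem over perfect matchings of a bipartite graph, and over spanning arborescences with a given root.

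**Proof.** We replace Lemma 3 by direct constructions. For matchings, use a 4-cycle for each choice (4), whose two perfect matchings have costs $X_g^0$ and $X_g^1$. Use an isolated edge for each member of $Z$.

For arborescences with root $v_1$, use two vertices $u,v$ for each choice. Give the arcs $(v_1,u),(u,v),(v_1,v),(v,u)$ the costs $T,\gamma_g,\beta_g,\alpha_g$. The third possible selection, $\{T,\beta_g\}$, can be lowered to $X_g^1$. Use a pendant arc for each member of $Z$. □

## 3. Polynomially Solvable Networks

Call a vertex of degree at least three a *junction*. A *link* is an edge with at least one end at a junction and no end at a leaf. Let $\kappa(G)$ be the number of links. Thus $\kappa=0$ for paths, cycles and stars.

### 3.1 A Dynamic Programming Algorithm

The algorithm combines the states used by Afrati et al. (1986), Minieka (1989) and Blum et al. (1994). It also allows positive vertex weights $w_v$, which multiply the arrival times.

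We use the rule of Smith (1956). Suppose that consecutive closed excursions from one point have durations $P_i$ and serve weights $W_i$. Their order affects the cost only through $\sum_{i<j}P_iW_j$. This sum is minimized exactly by the orders in which $P_i/W_i$ is nondecreasing.

**Proposition 1.** The DMP, with positive vertex weights, can be solved in $n^{O(\kappa(G)+1)}$ arithmetic operations.

**Proof.** Let $J$ consist of the junctions and the depot. If there are two or more junctions, each is incident with a link, so $|J|\le2\kappa+2$. Every component of $G-J$ is a path. Some components are single leaves of $G$. Group these by their neighbour, and sort each group by the ratio of edge length to weight. Each other component is attached by a link, or to a depot of degree at most two. So there are at most $\kappa+2$ of them.

Call a vertex set *admissible* if it contains the depot, meets each group of leaves in an initial segment, and meets each other component in a prefix and a suffix (possibly empty). There are $n^{O(\kappa+1)}$ admissible sets.

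We claim that some optimal tour has only admissible initial sets. Perturb the lengths slightly so that the ratios in each group increase strictly. For a small enough perturbation, an optimal tour of the new instance is optimal for the old one.

Such a tour never passes through an unserved vertex, since serving it then would lower the cost. So each initial set is connected, and it meets each path component as required. Next, consider two leaves of one group. The visit to the first, the part of the tour between them (if any), and the visit to the second are consecutive closed excursions from their common neighbour. By Smith's rule, the two leaves occur in sorted order. This proves the claim.

Set $f(\{v_1\},v_1)=0$. For admissible $X$ and $X+v_j$, with $v_j\notin X$, compute

$$f(X+v_j,v_j)=\min_{v_i\in X}\Bigl\{f(X,v_i)+c_{ij}\Bigl(\theta+\sum_{v\notin X}w_v\Bigr)\Bigr\},$$

where undefined values are infinite. The optimum is $\min_i\{f(V,v_i)+\theta c_{i1}\}$, where $V$ is the vertex set. □

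### 3.2 Three Obstructions

The *$q$-comb* is a path on $q$ vertices with one leaf attached to each. The *$q$-spider* consists of $q$ paths of two edges, called *legs*, joined at a common centre.

**Proposition 2.** Let $q\ge2$ and $\delta=4q^2$. If a connected graph $G$ contains no subdivision of the $q$-comb, the $q$-spider or $K_{2,q}$, then $\kappa(G)\le\delta^{q+3}$.

**Proof.** Suppose that $v$ has $d$ neighbours that are not leaves. For each such neighbour $u$, choose a neighbour $f(u)\ne v$ of $u$. No vertex is chosen $q$ times, since $G$ has no $K_{2,q}$. The edges $\{u,f(u)\}$ therefore form a graph with at least $d/2$ edges and maximum degree at most $q$. This graph has a matching with at least $d/4q$ edges, and these are the outer edges of a spider centred at $v$. Hence $d<\delta$.

Suppose that there are more than $\delta^{q+2}$ junctions. Each has fewer than $\delta^2$ other junctions within two edges. So we can choose more than $\delta^q$ junctions that are pairwise at least three edges apart. Their stars are disjoint, and so extend to a spanning tree with more than $\delta^q$ junctions.

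In this tree, every vertex has fewer than $\delta$ non-leaf neighbours. Root it at a junction. Each junction then has fewer than $\delta$ nearest junction descendants, so some path contains $q$ junctions. Each of these has a neighbour off the path, which gives a subdivided $q$-comb, a contradiction.

There are thus at most $\delta^{q+2}$ junctions, each incident with fewer than $\delta$ links. □

## 4. NP-Hard Networks

We now show that each obstruction is hard with unit vertex weights. Apart from the notation of Section 4.1, symbols are local to each subsection.

### 4.1 Common Ingredients

Our constructions use nonnegative rational lengths, with polynomially bounded values and a polynomially bounded common denominator. To obtain positive integers, clear the denominator, multiply by $n^3$, and add one to each length. The additions raise the cost of any tour by less than $n^3$, so the optimal value can still be recovered.

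The *triangular grid* has vertex set $\mathbb Z^2$, and two points are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. The next lemma is proved in the Appendix.

**Lemma 4.** Computing the minimum size $\tau(H)$ of a vertex cover is NP-hard for triangle-free induced subgraphs $H$ of the triangular grid, given with polynomially bounded coordinates.

Fix such an $H$. Choose $m$ and translate $H$ so that its vertices $(i,j)$ satisfy $1\le i\le m-2$ and $j\ge1$. Identify $(i,j)$ with the integer $jm+i$, and call $j$ its *row*. Let $\nu$ be an even number, polynomially bounded and at least as large as every vertex. For $u=1,\dots,\nu$, put

$$\Delta_u=\{u,\;u+m,\;u+m+1\}.$$

Each edge of $H$ lies in exactly one $\Delta_u$. Each $\Delta_u$ contains at most two vertices of $H$, and if it contains two, they form an edge.

A *job of size $p$* is a leaf at the end of an edge of length $p/2$. If jobs of sizes $p_1,\dots,p_r$ at a single point are served in that order, the cost is

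$$z_0+\sum_{i<j}(p_i-p_j)^+,\qquad z_0=\operatorname{cum}(\{p_1,\dots,p_r\})+(\theta-\tfrac12)\sum_ip_i. \tag{5}$$

We call the first sum the *inversion cost*. A *block* is a set of jobs of equal size attached to the same point.

**Lemma 5.** Given disjoint blocks, some optimal tour serves each block consecutively. This also holds when only some vertices are customers.

**Proof.** Suppose that two maximal runs $X$ and $Y$ of a block, with jobs of size $p$, are separated by $r$ other customers. Let $P$ be the duration of the excursion that serves these customers from the point of attachment. Moving $Y$ to just after $X$ changes the cost by at most $|Y|(pr-P)$. Moving $X$ to just before $Y$ changes it by at most $|X|(P-pr)$. One of these bounds is nonpositive. The move merges two runs and splits none, so we may repeat it. □

### 4.2 Spiders

**Proposition 3.** The DMP is strongly NP-hard on spiders whose legs have at most two edges, with the depot at the centre.

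**Proof.** *Legs as switches.* Consider a leg $g$ whose vertices lie at distances $\alpha/2$ and $\rho$ from the depot, where $\alpha<\rho$. It can be served by one excursion of duration $2\rho$ and weight two, taking the inner vertex first. It can also be served by two excursions of durations $\alpha$ and $2\rho$ and weight one. Accordingly, define

$$X_g^0=\{\rho,\rho\},\qquad X_g^1=\{\alpha,2\rho\}.$$

The key is $\alpha$. The function $\psi_g$ equals $-1$ on $[\alpha,\rho)$, equals $1$ on $[\rho,2\rho)$, and vanishes elsewhere. Represent each member $p$ of a multiset $Z$ by a one-edge leg of length $p/2$.

A sequence of excursions costs $\sum_{i<j}P_iW_j+\theta\sum_iP_i$, plus the sum of the distances from the depot to all vertices. By Smith's rule and (2), the best tour with states $\xi$ costs

$$\text{constant}+\operatorname{cum}(Z\cup Y_\xi)+\sum_g\xi_g\bigl(\rho_g-(1-\theta)\alpha_g\bigr). \tag{6}$$

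Suppose that one concave function balances all our switches. By Lemma 1, we can then make (6) equal to

$$Q(\xi)=\tfrac12\int\Bigl(\sum_g\xi_g\psi_g\Bigr)^2+\text{any prescribed affine function of }\xi, \tag{7}$$

up to a known constant and an error of $1/4$. The affine function need only have polynomially bounded coefficients. It remains to choose balanced switches and an affine function such that $\min Q=\tau(H)$.

*A balanced family.* Let $D$ be an integer to be fixed later. Put $L=D(\nu+1)$, and let $R$ be a sufficiently large absolute constant multiple of $L$. For $k=0,\dots,4$ and $s=0,\dots,L$, put $t_k(s)=2^k(R+s)$. Let $m_1=0$, $m_2=m$ and $m_3=m+1$. For $k=1,2,3$ and $Dm_k\le s\le L$, the switch $(k,s)$ has

$$\alpha=t_{k-1}(s-Dm_k),\qquad\rho=t_k(s),\qquad2\rho=t_{k+1}(s).$$

Define polynomials $\phi_k(s)=3kR^2+4Rs-s^2$ for $k=0,1,2$, and

$$\phi_{k+1}(s)=2\phi_k(s)-\phi_{k-1}(s-Dm_k)\qquad(k=2,3).$$

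This recurrence also holds for $k=1$. Let $\Phi$ interpolate the values $\Phi(t_k(s))=\phi_k(s)$ linearly, and extend its first piece down to zero. By the recurrence, $\Phi$ balances every switch $(k,s)$.

Each $\phi_k$ differs from $3kR^2+4Rs-s^2$ by an affine function with slope $O(L)$ and values $O(RL)$ on $[0,L]$. So between $t_k(0)$ and $t_k(L)$, the slopes of $\Phi$ are decreasing and equal $2^{-k}(4R+O(L))$. Between $t_k(L)$ and $t_{k+1}(0)$, the slope is $2^{-k}(3R+O(L))$. Since $4>3>4/2$, the function $\Phi$ is concave and increasing when $R/L$ is large enough.

*Nodes.* A *node* $[k,u]$ consists of the two switches $(k,Du)$ and $(k,Du+1)$. We use the following nodes:

- $[2,v]$ for each vertex $v$ of $H$;
- $[1,u]$ whenever $\Delta_u$ contains an edge with end $u+m$;
- $[3,u+m+1]$ whenever $\Delta_u$ contains an edge with end $u+m+1$.

Define the *cells* $I(k,u)=[t_k(Du),t_k(Du+1))$. They have lengths $2^k$, and the left ends of distinct cells are at least $D$ apart. For a node $i=[k,u]$, let $\psi_i$ and $\psi_i+\beta_i$ be the functions of its first and second switch. Then

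$$\beta_i=\mathbf 1_{I(k-1,\,u-m_k)}-2\cdot\mathbf 1_{I(k,u)}+\mathbf 1_{I(k+1,u)}.$$

Let $y_i$ be the state of the second switch, and let $\eta_i$ be the sum of the two states minus one. Then

$$\sum_g\xi_g\psi_g-\sum_i\psi_i=\sum_i\eta_i\psi_i+\sum_iy_i\beta_i.$$

So, for any affine function $A$, the following has the form (7):

$$Q=\tfrac12\int\Bigl(\sum_i\eta_i\psi_i+\sum_iy_i\beta_i\Bigr)^2+A(y).$$

*The case $\eta=0$.* Here the coefficient of $y_iy_j$ in $Q$ is $J_{ij}=\int\beta_i\beta_j$. Only the following cells can be shared by several nodes.

| Cell | Possible nodes, with their coefficients |
|---|---|
| $I(1,u)$ | $[1,u]$: $-2$; $\;[2,u+m]$: $+1$ |
| $I(2,u)$ | $[1,u]$: $+1$; $\;[2,u]$: $-2$; $\;[3,u+m+1]$: $+1$ |
| $I(3,v)$ | $[2,v]$: $+1$; $\;[3,v]$: $-2$ |

Thus the pairs with $J_{ij}\ne0$ form a subdivision of $H$, and $4\le|J_{ij}|\le16$ on each of them. The edge in $\Delta_u$ becomes one of three paths.

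| Edge | Path | Signs of $J$ |
|---|---|---|
| $\{u,u+m\}$ | $[2,u],\,[1,u],\,[2,u+m]$ | $-,-$ |
| $\{u,u+m+1\}$ | $[2,u],\,[3,u+m+1],\,[2,u+m+1]$ | $-,-$ |
| $\{u+m,u+m+1\}$ | $[2,u+m],\,[1,u],\,[3,u+m+1],\,[2,u+m+1]$ | $-,+,-$ |

Put $x_v=y_{[2,v]}$ in even rows, and $x_v=1-y_{[2,v]}$ in odd rows. Along the path of an edge $\{v,v'\}$, choose literals $\ell_0,\dots,\ell_r$, each equal to $y$ or $1-y$ for its node. Start with $\ell_0=1-x_v$, and change polarity exactly when $J>0$. In all three cases, $\ell_r=x_{v'}$. Moreover, each term $Jyy'$ on the path equals $|J|\ell_{j-1}(1-\ell_j)$ up to an affine function.

We can therefore choose $A$ so that, whenever $\eta=0$,

$$Q=\sum_vx_v+\sum_{\text{paths}}\;\sum_j|J|\,\ell_{j-1}(1-\ell_j).$$

The contribution of a path can be made zero if $x_v+x_{v'}\ge1$, and it is at least 4 otherwise. So the minimum over $\eta=0$ is $\tau(H)$. Also $|A(y)|\le\gamma\nu$, for an absolute integer constant $\gamma$.

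*The case $\eta\ne0$.* The first switches of distinct nodes have their keys at the left ends of distinct cells. Among the nodes with $\eta_i\ne0$, take the one whose first switch has the smallest key $\alpha$. On $[\alpha+16,\alpha+D)$, all the $\beta_j$ vanish, and $\sum_j\eta_j\psi_j=-\eta_i$. Hence $Q\ge(D-16)/2-\gamma\nu$. This exceeds $\nu$ when $D=2(\gamma+1)\nu+18$.

Thus $\min Q=\tau(H)$, and all numbers are polynomially bounded. □

### 4.3 Networks with Two Hubs

**Proposition 4.** The DMP is strongly NP-hard on subgraphs of the graphs $K_{2,q}$.

**Proof.** Call the two vertices of the small side *hubs* $A$ and $B$, and let $A$ be the depot. Every other vertex will be a job at one hub, or a *bridge*. A bridge of size $p$ and *price* $\lambda$ is joined to its *home* hub by an edge of length $p/2$. It is joined to the other hub by an edge of length $p/2+\lambda/N$.

*Blocks.* Let $h_u=A$ for even $u$, and $h_u=B$ for odd $u$. With integers $\Lambda,W,N$ to be fixed later, put

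$$P=10(\nu+m)+20,\quad M=2\Lambda W,\quad W_u=W+\Lambda(10m+5)(\nu+1-u),\quad\mu_u=2WW_u.$$

We use the following blocks:

- for $u=1,\dots,\nu$, a *frame* $F_u$ of $M$ jobs of size $10u+10$ at $h_u$;
- for $u\in V(H)$, a block $S_u$ of $W$ jobs of size $10u+3$ at $h_u$;
- for $u\in V(H)$, a block $L_u$ of $W_u$ jobs of size $10u+7$ at $h_{u-1}$;
- a *final block* of $N$ jobs of size $P$ at $A$.

When the frames are served in order, *gap* $u$ is the part of the tour between $F_{u-1}$ and $F_u$. Gap 1 starts at the depot, and gap $\nu+1$ follows $F_\nu$.

*Bridges.* Each gap $u\le\nu$ *owns* some bridges. Their home is $h_{u+m}$ if $u+m\le\nu$, and $A$ otherwise. Such a bridge has size $10(u+m)+6$ if it is *aimed* at $u+m$, size $10(u+m)+14$ if it is aimed at $u+m+1$, and size $10(u+m)+10$ if it is *neutral*. So a bridge aimed at $v$ has size strictly between the job sizes of $S_v$ and $L_v$.

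- If $u\in V(H)$, gap $u$ owns three identical bridges. They are aimed at the other end of the edge in $\Delta_u$, or are neutral if there is no such edge.
- If $u\notin V(H)$ and $\Delta_u$ contains an edge, gap $u$ owns two bridges, one aimed at each end.
- Otherwise, gap $u$ owns one neutral bridge.

*Prices.* Let $b$ be a bridge of size $p$ owned by gap $u$. If $b$ is first visited in gap $w$, write its inversion cost with the frames as $Mf_b(w)$. Then $f_b(w+1)-f_b(w)=10w+10-p$. So $Mf_b(w)-\mu_w$ changes by $M(10(w+m)+15-p)$ from $w$ to $w+1$. This change is at most $-M$ for $w<u$, and at least $M$ for $w\ge u$. Hence

$$Mf_b(w)-\mu_w\ge Mf_b(u)-\mu_u+M\qquad(w\ne u). \tag{8}$$

Let $r_b$ be the inversion cost of $b$ with all the $S_v$ and $L_v$ with $v>u$, when it precedes them. For $u\in V(H)$, put

$$\alpha_u=W(p-10u-3),\qquad\beta_u=W_u(p-10u-7),\qquad\eta_u=W/2-\beta_u.$$

The first two numbers are the inversion costs of $b$ when it precedes $S_u$ and $L_u$, respectively. Put $\eta_u=0$ for $u\notin V(H)$. The price of $b$ is

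$$\lambda_b=\mu_u+\eta_u-Mf_b(u)-r_b.$$

*Parameters.* As long as all $W_u\le2W$, there is an integer $\Gamma\ge7\nu$, polynomial in $\nu$ and independent of $\Lambda$ and $W$, such that

$$\sum_b\bigl(r_b+|\eta_{u(b)}|\bigr)+\sum_{u\in V(H)}\alpha_u+(\nu+1)W\le\Gamma W.$$

Here $u(b)$ is the owner of $b$. Take $\Lambda=\Gamma+1$ and $W=4\Lambda\nu P$. Then $W\le W_u\le2W$ and $W^2\le\lambda_b\le5W^2$. Let $N=15\nu W^2(n_0+2)$, where $n_0$ is the number of vertices outside the final block.

Let $z_0$ be the constant in (5) for the sizes of all jobs and bridges. Put

$$z_1=\sum_{u\in V(H)}3\mu_u+\sum_{u\le\nu,\;u\notin V(H)}\mu_u,\qquad z_2=z_1+\sum_{u\in V(H)}(\alpha_u+\eta_u).$$

We show that the optimal cost $z$ satisfies

$$W\tau(H)\le z-z_0-z_2<W\tau(H)+W. \tag{9}$$

*Upper bound.* Let $C$ be a minimum vertex cover. Serve the frames in order, and the final block last. Write $\times$ for crossing an unused bridge owned by the current gap. Traverse gap $u$ as shown below. The last column sums the prices of the crossed bridges, their inversion costs with blocks, and the inversion cost between $S_u$ and $L_u$.

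| Gap | Sequence | Charge |
|---|---|---|
| $u\in C$ | $\times,\,S_u,\,\times,\,L_u,\,\times$ | $3(\mu_u+\eta_u)+\alpha_u+2\beta_u=3\mu_u+\alpha_u+\eta_u+W$ |
| $u\in V(H)\setminus C$ | $L_u,\,\times,\,S_u$ | $4WW_u+\mu_u+\eta_u+\alpha_u=3\mu_u+\alpha_u+\eta_u$ |
| $u\notin V(H)$ | $\times$ | $\mu_u$ |

Since $C$ is a cover, we can arrange that each uncrossed bridge is neutral or aimed at some $v\in C$. Serve it from its home hub as follows. A neutral bridge is served just after the frame of equal size, or just before the final block if there is no such frame. A bridge aimed at $v$ is served between $S_v$ and $L_v$, where the tour visits both hubs. None of these visits creates an inversion with a block.

Each extra time $\lambda_b/N$ delays the final block at a cost of exactly $\lambda_b$. The other delays due to prices total at most 1. Inversions between bridges cost at most $9\nu^2P$. Hub $B$ is reached by time $P$, since $1\notin V(H)$. These three amounts sum to less than $W$, which proves the upper bound in (9). In particular,

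$$z-z_0<z_1+\Gamma W\le13\nu W^2<N. \tag{10}$$

*Lower bound.* Take an optimal tour with consecutive blocks, and view it as a walk. It consists of *steps*, each going from a hub through a job or bridge to a hub. Each step takes at least the size of that job or bridge.

By (10), the final block follows all other jobs and bridges. No step before it revisits a vertex other than a hub, since this would cost at least $N$. Consequently, $z-z_0$ is at least the inversion cost plus the prices of the bridges crossed before the final block.

An inversion between a frame and another block costs at least $MW>13\nu W^2$. So the frames are in order, and $S_u$ and $L_u$ lie in gap $u$.

Each gap $w\le\nu$ has an odd number of crossings. By (8), crossing $b$ in gap $w$ costs at least $\mu_w+\eta_{u(b)}-r_b$ in price and frame inversions, and a further $M$ if $w\ne u(b)$. If $w\in V(H)$ has only one crossing, then $L_w$ precedes $S_w$, which costs $2\mu_w$. Thus $z-z_0\ge z_1-\Gamma W$, with a further

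- $M$ for each bridge crossed outside its own gap, and
- $4W^2$ for each gap $w$ with at least three crossings in which $L_w$ precedes $S_w$.

Both amounts exceed $2\Gamma W$, so (10) excludes both events. Apart from visits to uncrossed bridges, every gap $u\le\nu$ therefore follows one of the rows of the table.

Let $C$ be the set of gaps with three crossings. If the edge in $\Delta_u$ has no end in $C$, then gap $u$ owns an uncrossed bridge aimed at some $v\notin C$. Since $L_v$ precedes $S_v$, this bridge either follows $L_v$ or precedes $S_v$. Either way, it has inversion cost at least $W$. So $z-z_0-z_2$ is at least $W$ times the sum of $|C|$ and the number of uncovered edges. That sum is at least $\tau(H)$, which proves (9). □

### 4.4 Combs

A comb represents a line with service times, as considered by Tsitsiklis (1992). Each job hangs from its own vertex of the central path, or *spine*. These spine vertices are customers too.

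**Proposition 5.** The DMP is strongly NP-hard on subgraphs of combs.

**Proof.** *Stations and demands.* List the vertices of $H$ row by row, reversing direction in alternate rows. Assign the edges between rows $j$ and $j+1$ to side $\mathsf R$ if $j$ is even, and to side $\mathsf L$ otherwise. Assign edges within a row to side $\mathsf R$. No two edges of one side cross, that is, have ends in the order $i<i'<j<j'$. Indeed, edges between two given rows are nested, and edges within a row join consecutive vertices.

Replace each vertex $v$ by two consecutive *stations* $v^{\mathsf R}$ and $v^{\mathsf L}$, and number the stations $1,2,\dots$. Each station will be in state $\mathsf R$ or $\mathsf L$. A *demand* on side $\sigma$ is a pair of stations, and it is satisfied if one of them is in state $\sigma$.

For each edge $\{u,v\}$ on side $\sigma$, create the demand $\{u^\sigma,v^\sigma\}$ on that side. For each $v$, create the demand $\{v^{\mathsf R},v^{\mathsf L}\}$ on both sides. Demands on one side still do not cross. All demands are satisfied exactly when the two stations of each vertex have different states, and the vertices $v$ with $v^{\mathsf R}$ in state $\mathsf R$ form a vertex cover.

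Let $\Lambda$ exceed the number of demands. Let $d_\sigma(k)$ count the demands $\{i,j\}$ on side $\sigma$ with $i<k<j$. For any such demand, $d_\sigma(k)>\max(d_\sigma(i),d_\sigma(j))$, because demands do not cross. Put

$$r_k=4\Lambda-2d_{\mathsf R}(k),\qquad l_k=-4\Lambda+2d_{\mathsf L}(k),\qquad o_k=(r_k+l_k)/2.$$

Then $r_k>2\Lambda$, $l_k<-2\Lambda$ and $|o_k|<\Lambda$.

*Jobs.* Positions on the spine are measured in units of length $D$. The depot is at $-4\Lambda$. Each block has $M$ jobs, and the first block has size 0 and position $4\Lambda$. Station $k$ has six blocks:

- an *opening* block of size $8k$ at $o_k$;
- four *outer* blocks, one of size $8k+2$ and one of size $8k+4$ at each of $l_k$ and $r_k$;
- a *closing* block of size $8k+6$ at $o_k$.

There are also *single* jobs. A demand $\{i,j\}$ has $\nu+1$ jobs of size $4(i+j)+3$. They lie at $\min(r_i,r_j)$ for side $\mathsf R$, and at $\max(l_i,l_j)$ for side $\mathsf L$. Each station $k=v^{\mathsf R}$ has one job of size $8k+5$ at $l_k$.

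*Separation of scales.* The spine vertices contribute at least the sum of their distances from the depot. Equality holds if the tour starts by going straight to the first block, as our final tour will. We therefore ignore them, and apply Lemma 5 to the remaining customers. By (5), the cost is

$$z_0+M^2I_0+MDI_1+MI_2+I_3.$$

Here $M^2I_0$ is the inversion cost between blocks. The integer $I_1$ sums, over the blocks, the number of spine units travelled before reaching them. The term $MI_2$ is the inversion cost between single jobs and blocks, and $I_3\ge0$ is the remainder.

There is an integer $U$, polynomial in $\nu$ and independent of $D$ and $M$, such that $I_1,I_2\le U$ and $I_3\le UD$. Take $D=U+1$ and $M=3UD$. An optimal tour then minimizes the integers $(I_0,I_1,I_2)$ lexicographically, and $I_3<M$.

So the blocks are served in order of size, and the tour makes no detour between consecutive blocks. The outer blocks of station $k$ are served in one of the orders $(r_k,l_k,l_k,r_k)$ and $(l_k,r_k,r_k,l_k)$. These contribute equally to $I_1$, by symmetry about $o_k$, and the other two orders contribute more. Call them states $\mathsf R$ and $\mathsf L$, respectively. The states of different stations are independent. A single job can be served between two consecutive blocks only if it lies between their positions.

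*The value of $I_2$.* Consider a job of a demand $\{i,j\}$, $i<j$, on side $\sigma$. As the job is postponed, its contribution to $I_2$ falls by at least one at each smaller block and rises by at least one at each larger block.

Let $g_1$ be the gap just before the closing block of $i$, and $g_2$ the gap just after the opening block of $j$. The sizes of the blocks between them are symmetric about $4(i+j)+3$. So the job contributes the same amount in $g_1$ as in $g_2$. It contributes at least one more in any gap before $g_1$ or after $g_2$.

No gap strictly between $g_1$ and $g_2$ reaches the job's position, by the inequality for $d_\sigma$. Gap $g_1$ reaches it exactly when $i$ is in state $\sigma$, and $g_2$ exactly when $j$ is. An unsatisfied demand therefore adds at least $\nu+1$ to $I_2$, compared with a satisfied one.

The job of size $8k+5$ has no inversion only if it is served just before the closing block of $k$. This is possible exactly in state $\mathsf L$. In state $\mathsf R$, it can be served before the last outer block, and then contributes one.

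Since $\tau(H)\le\nu$, the minimum of $I_2$ is a known constant plus $\tau(H)$. It is attained by a tour that serves nothing before the first block. The optimal cost thus determines $\tau(H)$. □

### 4.5 The Dichotomy for Networks

A graph is a *topological minor* of $G$ if some subdivision of it is a subgraph of $G$. Every minor-closed class is closed under topological minors.

**Theorem 2.** Let $\mathcal G$ be a class of undirected graphs closed under topological minors. Consider the DMP on connected members of $\mathcal G$, with arbitrary positive edge lengths and an arbitrary depot.

(a) Suppose that, for some $q$, the class contains none of the $q$-comb, the $q$-spider and $K_{2,q}$. Then the DMP is solvable in polynomial time, even with positive vertex weights.

(b) Otherwise, the DMP is strongly NP-hard, even with unit vertex weights.

**Proof.** In case (a), Proposition 2 bounds $\kappa$ on the connected members of $\mathcal G$, and Proposition 1 applies. In case (b), the class contains infinitely many members of one of the three families. Each member of a family is a subgraph of the next, so $\mathcal G$ contains that whole family and all its subgraphs. Proposition 3, 4 or 5 then applies. □

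## 5. Conclusion

We have shown that the matroid hypothesis of Fischetti, Laporte and Martello cannot be weakened by changing the algorithm. Unless P = NP, a class of subset systems closed under direct sums has a polynomial cumulative problem only if all its members are matroids. This holds even for the multipliers of the DMP.

We have also located the boundary for the DMP itself. Unless P = NP, on a class of undirected graphs closed under topological minors, it is polynomial exactly when the number of links in connected members is bounded. Since the hardness is strong, this is also the boundary for fully polynomial approximation schemes.

Our results do not cover networks with unit edge lengths, or directed networks. We have also not determined how well the cumulative assignment and arborescence problems can be approximated for the multipliers $n,\dots,1$.

## Appendix

We prove Lemma 4. Vertex cover is NP-hard on planar graphs of maximum degree three (Garey and Johnson, 1977). For such a graph, one can find in polynomial time a subdivision that is a subgraph of a square grid of polynomial size (Valiant, 1981).

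The square grid is obtained from the hexagonal grid by contracting all edges of one direction. Since our graph has maximum degree three, undoing these contractions gives a subdivision in the hexagonal grid. Regard the hexagonal grid as a subgraph of the triangular grid, with its edges meeting at $120^\circ$, and magnify it by a factor of nine. Each of its edges becomes a straight segment of nine edges. The resulting subdivision is induced and triangle-free.

If the path representing an original edge has even length, modify one of its segments. Up to a symmetry of the grid, this segment runs from $(0,0)$ to $(9,0)$. Replace $(4,0),(5,0)$ by $(4,1),(5,1),(6,1)$. This lengthens the path by one edge and creates no further adjacency.

Every original edge has now been subdivided an even number of times. Subdividing an edge twice raises the vertex cover number by exactly one, so the vertex cover number of the new graph determines that of the original. □
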